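# Exact Orders of Convergence for Discretized Dynamic Programming in Smooth Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Over a finite horizon, dynamic programming with piecewise-constant approximation is known to yield a control law whose loss is at most of first order in the mesh. We determine the actual order for smooth problems with finitely many disturbance values and a nondegenerate interior optimum. Take cubic state and control grids with meshes $h=1/n$ and $h^\beta$. For generic data with nonzero marginal values of the first successor states, the loss is $h^{\kappa+o(1)}$ along a set of $n$ of density one. The exponent $\kappa$ is explicit and has three regimes. For equal meshes it is $1+m/(2D+m)$, where $m$ is the control dimension and $D$ counts the independently varying coordinates of the successor states. For $\beta>1/2$ the computed value overestimates the optimum by an explicit first-order term. The results extend to discounted problems with a constant input matrix, under a regularity condition on the optimal closed loop. Finally, when there are fewer controls than states, no partition of the usual size, fixed in advance, gives a second-order mean loss over a simple family of linear-quadratic problems.**

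## I. Introduction

The simplest way to carry out dynamic programming on a continuous space is to divide the space into cells and replace each state by a representative of its cell. The computation returns an approximate value and a piecewise-constant control law. For Lipschitz finite horizon problems with finitely many disturbance values, Bertsekas [3] bounded both the error in the value and the true loss of the control law by a multiple of the mesh. Near a smooth maximum, however, the loss is quadratic in the control error. It is therefore natural to ask whether, in smooth problems, the control law is in fact accurate to second order.

We show that the order is in general fractional. Let the state mesh be $h$ and the control mesh be $\delta=h^\beta$. Let $m$ be the dimension of the control, and let $D$ be the number of coordinates of the successor states, counting only once those that differ by constants. For an $s$-dimensional system, $D=s$ if the disturbance is absent or additive, and $D=sI$ for a general disturbance with $I$ values. Under the smoothness, nondegeneracy and genericity conditions of Proposition 2, the loss is $h^{\kappa+o(1)}$ for most meshes $h=1/n$, where

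$$\kappa=\min\left\{2\beta,\ \frac{2(D+m\beta)}{2D+m},\ \frac{2D}{2D-m'}\right\},\qquad m'=\min\{m,D\}. \tag{1}$$

Thus a generic scalar deterministic problem with equal meshes has order $4/3$, and a random control gain with $I$ values lowers this to $1+1/(2I+1)$. If $m<D$, no refinement of the control grid restores second order.

The reason is that the maximization exploits the rounding. It gains an amount of order $h$ by steering the successor states into the corners of their cells from which rounding is most profitable, and it leaves the optimal control to search for such a corner. The search improves the computed value but harms the real system. Its length is a question of Diophantine approximation.

Convergence of discretization was studied by Fox [5], Bertsekas [3], and Whitt [13]. First-order bounds under various Lipschitz conditions appear in [4], [6], [10]. Saldi, Yüksel, and Linder [10] also show that first order cannot be improved in their class, using the nonsmooth cost $|x-u|$. For smooth problems, second-order value errors have been obtained with other schemes [7], notably piecewise-linear interpolation [11]. Romero *et al.* [9] analyze the control law of an interpolating scheme within a few cells of an equilibrium. To our knowledge, the exact order for the procedure of [3] in smooth problems has not been determined. The geometric idea of our proof has a precedent in the study of the integer hull of a large ball by Bárány and Larman [2]. Their caps, rescaled to mesh $h$, have depth $h^{2D/(D+1)}$, which is the last exponent in (1) for $m=D-1$.

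## II. Discretization Procedure—Finite Horizon Problems

Consider the system

$$x_{k+1}=f_k(x_k,u_k,i_k),\qquad k=0,\dots,N-1,$$

with $x_k\in R^s$ and $u_k$ in a compact box $U\subset R^m$. The disturbance $i_k$ takes the value $i\in\{1,\dots,I\}$ with probability $p_k^i(x_k,u_k)$. We place the origin at the initial state, so that $x_0=0$. As in [3], the objective is maximized, and the exact algorithm is

$$J_N=g_N,\qquad J_k(x)=\max_{u\in U}Q_k(x,u),$$

$$Q_k(x,u)=\sum_i p_k^i(x,u)\{g_k(x,u,i)+J_{k+1}[f_k(x,u,i)]\}. \tag{2}$$

Write $\Delta_k(x,u)=J_k(x)-Q_k(x,u)$. We denote the Euclidean norm by $|\cdot|$ and the distance to the nearest integer vector by $\|\cdot\|$. The positive constants $C,c$ may change from line to line. They may depend on the problem, but not on the meshes.

### Assumptions A

*Assumption A.1:* The functions $f_k,g_k,p_k^i,g_N$ are twice continuously differentiable in the state and the control.

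*Assumption A.2:* Index the optimal states by words $a$ of disturbance values, starting from $x_\emptyset=0$. For each word $a$ of length $k<N$, the function $Q_k(x_a,\cdot)$ has a unique maximizer $u_a$. It is interior to $U$, and the Hessian there is negative definite. The successors are $x_{ai}=f_k(x_a,u_a,i)$.

*Assumption A.3:* There are functions $F_k$ with values in $R^D$, constants $w_{il}$, and a map $\pi$ from the pairs $(i,l)$ onto $\{1,\dots,D\}$, such that

$$f_k(x,u,i)_l=F_k(x,u)_{\pi(i,l)}+w_{il},\qquad l=1,\dots,s.$$

Assumption A.3 only fixes the meaning of $D$. It always holds with $D=sI$ and $w=0$, and it holds with $D=s$ for additive disturbances. Put

$$B_a=\partial_uF_k(x_a,u_a)\in R^{D\times m},\qquad y=F_0(0,u_\emptyset).$$

Backward induction with the implicit function theorem shows that the Hessians in A.2 exist. It also gives closed balls $X_a$, centered at $x_a$, on which $J_k$ is $C^2$. For $k<N$ and $x\in X_a$, the maximizer $\mu_k^*(x)$ is unique, interior, and $C^1$ in $x$, and

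$$c|u-\mu_k^*(x)|^2\le\Delta_k(x,u)\le C|u-\mu_k^*(x)|^2\qquad\forall u\in U. \tag{3}$$

We choose the radii so that $\varphi_{ki}(x)=f_k(x,\mu_k^*(x),i)$ maps $X_a$ into the interior of $X_{ai}$.

### Discretization Procedure

Let $\sigma(t)=\lfloor t+\tfrac12\rfloor-t$. Applied coordinatewise, $q(x)=x+h\sigma(x/h)$ rounds $x$ to the grid $hZ^s$. Let $H=U\cap\delta Z^m$. The discretized algorithm is

$$\hat J_N(x)=g_N(q(x)),\qquad \hat J_k(x)=\max_{u\in H}\hat Q_k(q(x),u), \tag{4}$$

where $\hat Q_k$ is (2) with $\hat J_{k+1}$ in place of $J_{k+1}$. Only finitely many cells can be reached from the origin. Let $\mu_k(x)$ be any maximizer in (4), chosen constant on each cell, and let $\tilde J_0(0)$ be the value of this control law in the original system. By telescoping, its loss is

$$L=J_0(0)-\tilde J_0(0)=E\sum_{k=0}^{N-1}\Delta_k(x_k,\mu_k(x_k)). \tag{5}$$

The induction in [3, Proposition 2] gives, on bounded sets,

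$$|J_k-\hat J_k|+|Q_k-\hat Q_k|\le C(h+\delta). \tag{6}$$

### The Gain from Rounding

For $x\in X_a$ and $t\in R^D$, define

$$\lambda_{kil}(x)=p_k^i(x,\mu_k^*(x))\,\partial_lJ_{k+1}[\varphi_{ki}(x)],$$

$$\Psi_k(x,t)=\sum_{i,l}\lambda_{kil}(x)\,\sigma\big(t_{\pi(i,l)}+w_{il}/h\big),\qquad M_k(x)=\sup_t\Psi_k(x,t),$$

$$\Gamma_N=0,\qquad \Gamma_k(x)=M_k(x)+\sum_ip_k^i(x,\mu_k^*(x))\,\Gamma_{k+1}[\varphi_{ki}(x)].$$

To first order, $hM_k$ is the most that one rounding can gain, and $h\Gamma_k$ is the expected sum of these gains. The functions $M_k,\Gamma_k$ are bounded and Lipschitz uniformly in $h$. In a deterministic problem with $w=0$ and $D=s$,

$$\Gamma_0(0)=\frac12\sum_{k=1}^N\sum_{l=1}^s|\partial_lJ_k(x_k^*)|,$$

where $x_k^*$ is the optimal trajectory.

The function $\Psi_k(x,\cdot)$ is a sum of periodic functions of the separate coordinates $t_j$. The $j$th is right-continuous, and is affine between consecutive points of

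$$T_j=\bigcup_{\pi(i,l)=j}\big(\tfrac12-w_{il}/h+Z\big).$$

Let $T=T_1\times\dots\times T_D$. Let $\gamma\le1$ be the least distance between two distinct points of any one $T_j$. We need two properties of $\Psi_k$.

First, for every $x\in X_a$ and $\tau>0$ there is a point $t^\circ$ such that

$$\|t-t^\circ\|\le\tau\quad\Longrightarrow\quad M_k(x)-\Psi_k(x,t)\le C\tau/\gamma. \tag{7}$$

For $\tau\ge\gamma/4$ this follows from boundedness. Otherwise, the supremum in each coordinate is approached at an end of one of the intervals between points of $T_j$. We place $t_j^\circ$ inside that interval, at distance $2\tau$ from that end.

Second, define the *marginal values*

$$\Lambda_j=\sum_{\pi(i,l)=j}\lambda_{0il}(0).$$

The slope of $\Psi_0(0,\cdot)$ in $t_j$ is $-\Lambda_j$. Moving each coordinate to the better end of its interval gives

$$M_0(0)-\Psi_0(0,t)\ge\big(\min_j|\Lambda_j|\big)\operatorname{dist}(t,T). \tag{8}$$

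Since $\Psi_k$ has mean zero in $t$, we have $M_k\ge0$. The set $T$ has a bounded number of points per unit cube, so averaging (8) shows that $\Gamma_0(0)\ge c$ when all $\Lambda_j\ne0$.

Call a matrix $B\in R^{D\times m}$ *$\rho$-covering* if for every $t\in R^D$ there is $v\in\delta Z^m$ with

$$|v|\le\rho,\qquad\|Bv/h-t\|\le\rho^2/h. \tag{9}$$

*Proposition 1:* Let Assumptions A hold. Suppose that $\rho\ge\max\{h,\delta\}$, that $\rho/\gamma$ is sufficiently small, and that every $B_a$ is $\rho$-covering. Then

$$|\hat J_0(0)-J_0(0)-h\Gamma_0(0)|\le C\rho^2/\gamma,\qquad L\le C\rho^2/\gamma^2. \tag{10}$$

If also all $\Lambda_j\neq0$, then $v=\mu_0(0)-u_\emptyset$ satisfies

$$L\ge c|v|^2,\qquad\operatorname{dist}\big((y+B_\emptyset v)/h,\ T\big)\le C\rho^2/(h\gamma). \tag{11}$$

*Proof:* For a grid point $z\in X_a$, put

$$r_k(z)=J_k(z)+h\Gamma_k(z)-\hat J_k(z),$$

so that $r_N=0$. Let $k<N$, and let $e=|u-\mu_k^*(z)|$ be small. Write $y_i=f_k(z,u,i)$. Both $y_i$ and $q(y_i)$ lie in $X_{ai}$, and Taylor's formula gives

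$$\hat J_{k+1}(y_i)=J_{k+1}(y_i)+h\nabla J_{k+1}(y_i)\cdot\sigma(y_i/h)+h\Gamma_{k+1}(q(y_i))-r_{k+1}(q(y_i))+O(h^2).$$

We substitute this in $\hat Q_k$. In the terms carrying a factor $h$, we replace the probabilities, gradients and values of $\Gamma_{k+1}$ by their values at the control $\mu_k^*(z)$. The result is

$$\begin{aligned}J_k(z)+h\Gamma_k(z)-\hat Q_k(z,u)={}&\Delta_k(z,u)+h\big[M_k(z)-\Psi_k(z,F_k(z,u)/h)\big]\\&+\sum_ip_k^i(z,u)\,r_{k+1}(q(y_i))+O(h^2+he).\end{aligned} \tag{12}$$

The minimum of the left side over $u\in H$ is $r_k(z)$, attained at $u=\mu_k(z)$. By (6), $\Delta_k(z,\mu_k(z))\le C(h+\delta)$. Hence, by (3), this minimizer lies in the range where (12) holds.

The term $O(he)$ can be absorbed in half of the lower bound (3), at the price of $Ch^2$. Backward induction therefore gives $r_k\ge-Ch^2$ and

$$c|\mu_k(z)-\mu_k^*(z)|^2+h\big[M_k(z)-\Psi_k(z,F_k(z,\mu_k(z))/h)\big]\le r_k(z)+Ch^2. \tag{13}$$

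We next prove, by backward induction, that

$$r_k(z)\le C\rho(\rho+d)/\gamma,\qquad d=|z-x_a|. \tag{14}$$

Let $u^\circ$ be a point of $\delta Z^m$ nearest to $\mu_k^*(z)$. For $v\in\delta Z^m$ with $|v|\le\rho$, the control $u=u^\circ+v$ belongs to $H$, has $e\le C\rho$, and satisfies

$$|F_k(z,u)-F_k(z,u^\circ)-B_av|\le C_1\rho(\rho+d).$$

Take $t^\circ$ from (7), with $x=z$ and $\tau=(C_1+1)\rho(\rho+d)/h$. Choose $v$ by (9), with target $t^\circ-F_k(z,u^\circ)/h$. Then $\|F_k(z,u)/h-t^\circ\|\le\tau$. The first two terms on the right of (12) and the remainder are thus at most $C\rho(\rho+d)/\gamma$. Since $|q(y_i)-x_{ai}|\le C(\rho+d)$, the induction hypothesis gives the same bound for the third term. This proves (14), and with it the first estimate in (10).

By (13) and (14),

$$|\mu_k(z)-\mu_k^*(z)|\le C(d+\rho/\gamma).$$

Let $\tilde x_a$ be the state of the *original* system under $\{\mu_k\}$ after the disturbance word $a$. Apply the last estimate at $z=q(\tilde x_a)$. Forward induction shows that $\tilde x_a\in X_a$ and

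$$|\tilde x_a-x_a|+|\mu_k(\tilde x_a)-u_a|\le C\rho/\gamma.$$

The bound on $L$ follows from (3) and (5).

Finally, the first term of (5) gives $L\ge c|v|^2$. At $z=0$, (8), (13) and (14) give

$$|v|^2+h\operatorname{dist}\big(F_0(0,u_\emptyset+v)/h,\ T\big)\le C\rho^2/\gamma.$$

Since $F_0(0,u_\emptyset+v)=y+B_\emptyset v+O(|v|^2)$, we obtain (11). Q.E.D.

## III. Convergence Results

We say that a statement holds for *most* $n$ if the exceptions form a set of natural density zero. Our main result follows.

*Proposition 2:* Fix the dimensions, $\pi$, $w$, and $\beta>0$. Let $h=1/n$ and $\delta=h^\beta$, and define $\kappa$ by (1). There are Lebesgue null sets

$$\mathcal N\subset R^{D\times m},\qquad\mathcal N'\subset R^m\times R^D\times R^{D\times m}$$

such that the following holds for every problem satisfying Assumptions A and every $\epsilon>0$.

a) If no $B_a$ belongs to $\mathcal N$, then for most $n$

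$$L\le h^{\kappa-\epsilon},\qquad|\hat J_0(0)-J_0(0)-h\Gamma_0(0)|\le h^{\kappa-\epsilon}.$$

b) If, in addition, $(u_\emptyset,y,B_\emptyset)\notin\mathcal N'$ and all $\Lambda_j\ne0$, then for most $n$

$$L\ge h^{\kappa+\epsilon}.$$

*Proof:* We use the following fact twice. If events $E_n$ have probabilities $O(n^{-\theta})$ with $\theta>0$, then almost surely $E_n$ fails for most $n$. Indeed, $\sum_n n^{-1}1_{E_n}$ has finite expectation, and Kronecker's lemma applies.

It suffices to prove the estimates with a fixed multiple of $\epsilon$ in place of $\epsilon$, for all small rational $\epsilon$. Note that $\gamma\ge h^\epsilon$ for most $n$. To see this, let $b$ be a difference of two of the $w_{il}$. If $b$ is rational, the nonzero values of $\|nb\|$ are bounded below. If $b$ is irrational, $nb$ is equidistributed modulo one.

To prove a), put

$$\rho=h^{\kappa/2-\epsilon},\qquad\eta=\rho^2/h,\qquad K=m+D.$$

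For large $n$ we have $\rho\ge K\max\{h,\delta\}$. Consider the lattice in $R^{m+D}$ formed by the vectors

$$\big(v/\rho,\ (Bv/h-\zeta)/\eta\big),\qquad v\in\delta Z^m,\ \zeta\in Z^D.$$

If its covering radius is at most one, then $B$ is $\rho$-covering. The dual lattice consists of the vectors

$$\big(\rho(\omega/\delta-B^{\mathsf T}\nu/h),\ \eta\nu\big),\qquad\omega\in Z^m,\ \nu\in Z^D.$$

By the transference theorem [1], the covering radius of a lattice in $R^K$, multiplied by the length of a shortest nonzero dual vector, is at most $K$. So if $B$ is not $\rho$-covering, there are $\nu,\omega$ with

$$0<|\nu|<K/\eta,\qquad|B^{\mathsf T}\nu-(h/\delta)\omega|<Kh/\rho. \tag{15}$$

The case $\nu=0$, $\omega\ne0$ is excluded because $\rho\ge K\delta$.

Let $B$ be uniformly distributed in a fixed cube. For $\nu\ne0$, the $m$ coordinates of $B^{\mathsf T}\nu$ are independent. Each has density at most $C/|\nu|$ on an interval of length at most $C|\nu|$. The probability that one of them lies within $Kh/\rho$ of $(h/\delta)Z$ is therefore at most

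$$C\big(\delta/\rho+h/(\rho|\nu|)\big).$$

Taking the $m$th power and summing over $\nu$, we bound the probability of (15) by

$$C\Big[(\delta/\rho)^m\eta^{-D}+(h/\rho)^{m'}\eta^{-(D-m')}\log n\Big]=C\left[\frac{h^D\delta^m}{\rho^{2D+m}}+\frac{h^D\log n}{\rho^{2D-m'}}\right].$$

By (1), this is $O(h^\epsilon\log n)$. Thus almost every $B$ is $\rho$-covering for most $n$. Let $\mathcal N$ be the union of the exceptional sets over rational $\epsilon$ and countably many cubes covering $R^{D\times m}$. Proposition 1 bounds both errors by $Ch^{\kappa-4\epsilon}$, which proves a).

To prove b), suppose first that $\beta\le1/2$, so that $\kappa=2\beta$. By (11),

$$L\ge c\,\delta^2\|n^\beta u_\emptyset\|^2.$$

For $b\ne0$ and $0<\beta<1$, the sequence $bn^\beta$ is equidistributed modulo one by Fejér's theorem [8, Ch. 1]. Hence $\|n^\beta u_\emptyset\|\ge h^\epsilon$ for most $n$ whenever $u_\emptyset\ne0$. We take $\mathcal N'$ to be the set of triples with first component zero.

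Now suppose that $\beta>1/2$. Then $\kappa>1$, and $\kappa$ equals the second or the third expression in (1). Take $4\epsilon<\kappa-1$ and put

$$\eta_1=h^{\kappa-1-4\epsilon},\qquad\rho_1=h^{\kappa/2+5D\epsilon}.$$

By (11), for most $n$,

$$\operatorname{dist}(ny+B_\emptyset v/h,\ T)\le\eta_1. \tag{16}$$

For fixed $(u,B)$, let $Y_n$ be the set of $t\in R^D$ such that

$$\operatorname{dist}(t+Bv'/h,\ T)\le\eta_1\quad\text{for some }v'\in\delta Z^m-u\text{ with }|v'|\le\rho_1.$$

This set is $Z^D$-periodic. We bound its measure per unit cube in two ways.

Counting the possible $v'$ gives the bound

$$C(1+\rho_1/\delta)^m\eta_1^D.$$

Alternatively, the vectors $Bv'/h$ lie in a ball of radius $C\rho_1/h$ in a subspace of dimension $m'$. This gives the bound

$$C(\rho_1/h+\eta_1)^{m'}\eta_1^{D-m'}.$$

If $\kappa$ equals the second expression in (1), then $m(\kappa/2-\beta)+D(\kappa-1)=0$, and the first bound is at most $C(\eta_1^D+h^{D\epsilon})$. If $\kappa$ equals the third, then $m'(\kappa/2-1)+(D-m')(\kappa-1)=0$, and the same is true of the second bound. In either case the measure is $O(n^{-\theta})$ for some $\theta>0$.

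If $y$ is uniform in a unit cube, then $ny$ is uniform modulo $Z^D$. Hence, for almost every $y$, we have $ny\notin Y_n$ for most $n$. By Fubini's theorem, the triples $(u,y,B)$ for which this fails for some rational $\epsilon$ form a null set $\mathcal N'$. Outside this set, (16) forces $|v|>\rho_1$ for most $n$. By (11), $L\ge ch^{\kappa+10D\epsilon}$. Q.E.D.

A diagonal argument now gives $L=h^{\kappa+o(1)}$ along a single set of density one. For $\beta>1/2$, under the hypotheses of b), the computed value exceeds the optimum by an amount of exact order $h$ along this set. The control law is then more accurate than the value reported for it.

The three regimes in (1) have distinct causes. For $\beta\le1/2$, the error comes from rounding the control. In the middle regime, the search for a corner is limited by the number of available controls. In the last, it is limited by the dimension of the set of attainable successors. For $m\le D$, the last regime begins only at $\delta=h^{2D/(2D-m)}$, so the order continues to improve after the control grid has become much finer than the state grid.

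The exceptional sets are a real restriction on the scope of the result. For example, when $\beta>1/2$ it does not cover input matrices with a zero row.

## IV. Infinite Horizon Problems with Discounted Cost Functionals

Let the data be stationary, with discount factor $\alpha\in(0,1)$. We drop the time indices and write

$$J(x)=\max_{u\in U}Q(x,u),\qquad Q(x,u)=\sum_ip^i(x,u)\{g(x,u,i)+\alpha J[f(x,u,i)]\}.$$

### Assumptions B

*Assumption B.1:* Assumptions A.1 and A.3 hold, with $F(x,u)=\bar F(x)+Bu$ for a constant matrix $B$. There is a compact set $S$ such that $f(S,U,i)$ lies in the interior of $S$ for every $i$.

*Assumption B.2:* The function $J$ is $C^2$ near a compact convex neighborhood $X$ of the origin, contained in the interior of $S$. For $x\in X$, the maximizer $\mu^*(x)$ is unique and interior, with negative definite Hessian. The maps $\varphi_i(x)=f(x,\mu^*(x),i)$ send $X$ into its interior. In some common norm, their Lipschitz constants on $X$ are less than $1/\alpha$.

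For small meshes, the stationary form of (4) has a unique solution $\hat J$ on $S\cap hZ^s$ and yields a stationary law $\mu$. Let $L$ be its loss from the origin. Define $\Psi,M,\Lambda_j$ as before, with an extra factor $\alpha$ in $\lambda_{il}$, and let $\Gamma$ be the bounded solution on $X$ of

$$\Gamma(x)=M(x)+\alpha\sum_ip^i(x,\mu^*(x))\,\Gamma[\varphi_i(x)].$$

*Proposition 3:* Under Assumptions B, Propositions 1 and 2 remain valid with $B_a=B$, $u_\emptyset=\mu^*(0)$, and $y=F(0,\mu^*(0))$. The upper bounds hold uniformly over initial grid points in $X$.

*Proof:* Let $\ell<1/\alpha$ be a common Lipschitz constant of the $\varphi_i$. The iterates of the equation for $\Gamma$, started from zero, are uniformly bounded. Their Lipschitz constants satisfy $A_{j+1}\le C+\alpha\ell A_j$. Thus $\Gamma$ is Lipschitz uniformly in $h$. Also, (3) holds on $X$ by compactness.

The function $J$ is uniformly continuous on $S$. It therefore satisfies the discretized equation with a residual tending uniformly to zero. By the contraction property, $\hat J-J\to0$ uniformly on the grid. It follows from (3) that $\mu(z)-\mu^*(z)\to0$ uniformly over grid points $z\in X$. For small meshes, the real and the rounded trajectories from such points consequently remain in $X$, and so do the representatives of their states.

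Put $r=J+h\Gamma-\hat J$ on the finite set $X\cap hZ^s$. Identity (12) holds with a factor $\alpha$ before the sum. Evaluating it at $\mu(z)$ gives

$$\min r\ge\alpha\min r-Ch^2,$$

and hence (13). Since $B$ is constant, the comparison control used for (14) can be chosen with $\tau=\rho^2/h$ at every $z$. This gives

$$\max r\le\alpha\max r+C\rho^2/\gamma.$$

Thus $|r|\le C\rho^2/\gamma$. By (13) and (3), $\Delta(x,\mu(x))\le C\rho^2/\gamma$ along the real trajectory. The discounted form of (5) now yields (10), and (11) follows as before. The proof of Proposition 2 used nothing else about the control problem. Q.E.D.

Under an arithmetic condition, both $\epsilon$ and the exceptional meshes can be removed. A matrix $B\in R^{D\times m}$ is *badly approximable* if

$$\|B\omega\|\ge c|\omega|^{-m/D}\qquad\text{for all nonzero }\omega\in Z^m.$$

By Khintchine's transference principle [12, Ch. IV], this is equivalent to $\|B^{\mathsf T}\nu\|\ge c|\nu|^{-D/m}$ for all nonzero $\nu\in Z^D$.

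*Proposition 4:* Let Assumptions B hold with $w=0$ and $B$ badly approximable. Suppose that $\mu^*(0)=0$, $F(0,0)=0$, and all $\Lambda_j\neq0$. Take $\delta=h$, so that $\kappa=1+m/(2D+m)$. Then for all sufficiently small $h$,

$$ch^\kappa\le L\le Ch^\kappa,\qquad\hat J(0)=J(0)+h\Gamma(0)+O(h^\kappa).$$

*Proof:* Here $\gamma=1$ and $T=(\tfrac12,\dots,\tfrac12)+Z^D$. Take $\rho=C_2h^{\kappa/2}$. A solution of (15) would give $h/\rho\ge c(\rho^2/h)^{D/m}$, that is,

$$\rho^{2D+m}\le Ch^{D+m}.$$

This is false for a sufficiently large constant $C_2$. Hence $B$ is $\rho$-covering, and Proposition 3 gives the upper bounds.

Write $\mu(0)=h\omega$ with $\omega\in Z^m$. By (11), $\operatorname{dist}(B\omega,T)\le Ch^{\kappa-1}$. For small $h$ this implies $\omega\ne0$. Since $2T\subset Z^D$, it also implies $\|B(2\omega)\|\le Ch^{\kappa-1}$. Bad approximability gives $|\omega|\ge ch^{-D/(2D+m)}$, and therefore

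$$L\ge ch^2|\omega|^2\ge ch^\kappa.$$

Q.E.D.

*Example:* Let $s=m=1$, $U=[-1,1]$, $S=[-5,5]$, and $p^i=1/I$. Put $b_i=2^{i/(I+1)}$, let $\bar b$ be the mean of the $b_i$, and take

$$f(x,u,i)=x/2+b_iu,\qquad g(x,u,i)=(1-\alpha/2)x-\alpha\bar bu-u^2.$$

Then $J(x)=x$ and $\mu^*=0$. Assumptions B hold with $X=[-1,1]$ and $D=I$, and $\Lambda_j=\alpha/I$. The numbers $1,b_1,\dots,b_I$ form a basis of a real number field, so the column $(b_1,\dots,b_I)^{\mathsf T}$ is badly approximable [12, Ch. II]. For $\delta=h$ and all small $h$,

$$\hat J(0)=\frac{\alpha h}{2(1-\alpha)}+O\big(h^{1+1/(2I+1)}\big),\qquad L\asymp h^{1+1/(2I+1)}.$$

The optimal trajectory and the optimal control both lie exactly on the grids, yet the computed law departs from them. Letting $I$ vary shows that no order greater than one holds for all scalar linear-quadratic problems.

## V. Arbitrary Partitions

The procedure of [3] allows arbitrary cells and representatives. We now show that this freedom cannot restore second order when $m<s$, if the partition is chosen before the problem.

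Consider the deterministic one-stage problems

$$x_1=y+Bu,\qquad g_0(u)=-|u-\bar u|^2-\lambda\cdot Bu,\qquad g_1(x)=\lambda\cdot x,$$

with $U=[-2,2]^m$. The optimal control is $\bar u$, and the loss of a control $u$ is $|u-\bar u|^2$. Choose the parameters independently and uniformly, with $y\in[0,1]^s$, $\bar u\in[-1,1]^m$, $\lambda\in[-1,1]^s$, and $B$ among the $s\times m$ matrices with orthonormal columns. Let $S$ be a cube containing all reachable states.

*Proposition 5:* Let $1\le m<s$ and $A\ge1$. Let $G$ have at most $Ah^{-s}$ points, and let $q:S\to G$ be a Borel map with $|q(x)-x|\le Ah$. Let $H\subset U$ be finite and nonempty. Suppose that $q$ and $H$ do not depend on the parameters. Then, for small $h$, the control computed by (4) satisfies

$$E\,L\ge c\,h^{2-(s-m)/(s+m)}.$$

If $G\subset hZ^s$, then $E\,L\ge c\,h^{1+m/s}$. The constant $c$ and the threshold for $h$ depend only on $s,m,A$.

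*Proof:* Put $\rho=\max\{h,(E\,L)^{1/2}\}$. Both exponents lie strictly between one and two. We may therefore assume $\rho^2\le h$, and it suffices to prove the bounds for $\rho^2$.

Write $\xi(u)=q(y+Bu)-y-Bu$. The computed control $\hat u$ attains

$$W(\bar u,\lambda)=\max_{u\in H}\{-|u-\bar u|^2+\lambda\cdot\xi(u)\},$$

and is almost surely unique. The function $W$ is convex in $\lambda$, and almost everywhere

$$\nabla_{\bar u}W=2(\hat u-\bar u),\qquad\nabla_\lambda W=\xi(\hat u).$$

Let $\bar u'$ be obtained by adding $20\rho$ to the first coordinate of $\bar u$, and let $\hat u'$ be the corresponding computed control. Let $E'$ denote integration over the event $\bar u'\in[-1,1]^m$, which has probability $1-10\rho$. Integrating the first gradient formula gives

$$E'|W(\bar u',\lambda)-W(\bar u,\lambda)|\le40\rho^2. \tag{17}$$

We transfer this estimate to the derivatives in $\lambda$ by a standard interpolation inequality. Let $\phi$ be a difference of two convex functions on $[-1,1]$ with slopes bounded by $Ah$, so that $\phi'$ has variation at most $4Ah$. On an interval of length $\tau$, the value of $|\phi'|$ is at most the oscillation of $\phi'$ plus $4\tau^{-2}\int|\phi|$, both taken over that interval. This is clear if $\phi'$ changes sign. Otherwise it follows from $\int|\phi|\ge(\tau^2/4)\inf|\phi'|$. Summing over a division of $[-1,1]$ into such intervals gives

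$$\int_{-1}^1|\phi'|\le4Ah\tau+\frac4\tau\int_{-1}^1|\phi|.$$

Apply this to the difference in (17), in each coordinate of $\lambda$, with $\tau\asymp\rho/\sqrt h$. We obtain

$$E'|\xi(\hat u')-\xi(\hat u)|\le C\rho\sqrt h.$$

By Markov's inequality, for small $h$ there is an event of probability at least $3/4$ on which

$$|\hat u-\bar u|\le5\rho,\qquad|\hat u'-\bar u'|\le5\rho,\qquad|\xi(\hat u')-\xi(\hat u)|\le C\rho\sqrt h.$$

Put $z=q(y+B\hat u)$ and $z'=q(y+B\hat u')$. Since

$$z'-z=B(\hat u'-\hat u)+\xi(\hat u')-\xi(\hat u),$$

the following properties hold on this event:

1. $9\rho\le|z'-z|\le31\rho$.
2. The angle between $z'-z$ and the range of $B$ is at most $C\sqrt h$.
3. The point $z$ lies within $Ah$ of $\{y+Bu:|u-\bar u|\le5\rho\}$.

For a fixed nonzero difference $z'-z$, property 2 has probability at most $Ch^{(s-m)/2}$. If $G\subset hZ^s$, at most $C(\rho/h)^s$ differences satisfy property 1. Thus

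$$3/4\le C(\rho/h)^sh^{(s-m)/2},$$

which gives $\rho^2\ge ch^{1+m/s}$.

For general $G$, call a point *crowded* if more than $C_3(\rho/h)^s$ points of $G$ lie within $31\rho$ of it. By property 3, $|z-y-B\bar u|\le C\rho$. The expected number of points of $G$ within any fixed multiple of $\rho$ from $y+B\bar u$ is $O((\rho/h)^s)$. For large $C_3$, the probability that our event occurs with $z$ crowded is therefore at most $1/4$.

There are at most $Ch^{-s}(\rho/h)^s$ pairs satisfying property 1 with $z$ not crowded. For each fixed pair, conditionally on $B$ and $\bar u$, property 3 has probability at most $C\rho^mh^{s-m}$. A union bound gives

$$\tfrac12\le Ch^{-s}(\rho/h)^s\,\rho^mh^{s-m}\,h^{(s-m)/2}=C(\rho/h)^{s+m}h^{(s-m)/2}.$$

Hence $\rho^2\ge ch^{2-(s-m)/(s+m)}$. Q.E.D.

We do not claim that the two exponents of Proposition 5 are attained. They leave room for partitions that improve on cubes, but exclude second order for all partitions of this size.
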